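\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bM}{\mathbf{M}}

\title{What Discrete Longitudinal Data Can Prove About Individual-Level Mediation Without Cross-World Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Miles (2023) asked whether any nontrivial identified measure satisfies his sharp null, sharper null and monotonicity criteria when confounders are affected by the exposure or cross-world independencies are unavailable. I answer this question with both obstacles present and any number of time points. The setting is the single-world model without exclusion restrictions, with finite-valued variables, a positive distribution, and two regimes that differ at the first exposure. I determine the smallest fraction of individuals who must violate each null. For the sharp null and monotonicity it is the value of a linear program whose size is polynomial in that of the observed table. For the sharper null it has an explicit formula. These quantities yield nontrivial measures and describe all identified measures that satisfy the criteria. The two nulls behave very differently. With a terminal outcome, uniform overlap and enough mediator occasions, every identified measure satisfying the sharp null criterion is zero, while the sharper null can still be refuted. With repeated outcomes from independent, identically distributed periods, the provably mediated fraction after a run-in obeys a zero--one law with an entropy threshold. Under cross-world independence, deciding whether the sharp null is compatible with the data is NP-hard.
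\end{abstract}

\section{Introduction}
\label{sec:intro}

A claim of mediation is a claim about individuals: for someone, the exposure changed an intermediate variable, and that change altered the outcome. The natural indirect effect \citep{robins1992,pearl2001} averages these individual changes, so a nonzero value establishes the claim. Its usual identification requires independence between counterfactuals from conflicting interventions, and it fails when the exposure affects a confounder of the mediator and the outcome \citep{avin2005}. Randomized interventional effects \citep{vanderweele2014,vanderweele2017} remain identified in both situations and are widely used in longitudinal studies.

\citet{miles2023} showed that these effects can be nonzero when no individual has an indirect effect. He defined a sharp and a sharper null hypothesis of no mediation, together with a notion of monotone mediation, and proposed that an indirect effect measure should respect them. He left open whether any nontrivial identified measure does so under exposure-induced confounding or without cross-world independencies. He singled out time-varying exposures as the setting in which the answer matters most.

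Later work has approached this question from several sides. \citet{yu2024} analyze when natural and randomized effects differ. \citet{diaz2024} proposes randomized path-specific effects designed to satisfy path-specific null criteria under cross-world assumptions. \citet{levis2026} give an example in which one of these has the wrong sign, and they derive sharp bounds on natural path-specific and separable effects of a point exposure. Without cross-world assumptions, the closest results are the bounds on average natural effects of \citet{robins2010}, \citet{tchetgen2014} and \citet{miles2017}, also for a point exposure. At the individual level, \citet{kwon2024} characterize the testable implications of the opposite hypothesis, full mediation, and \citet{yan2026} bound the fraction harmed along a pathway. I know of no characterization of the observed distributions that are compatible with Miles's hypotheses. Bounds on averages cannot provide one, as an example in Section~\ref{sec:sharper} shows.

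In this article I give that characterization for finite-valued longitudinal data with a positive distribution, under the single-world model with no exclusion restrictions. The first main result describes every possible joint distribution of the four counterfactual trajectories that enter the natural indirect effects. The second is an exact formula for the sharper null. Together they show that nontrivial measures exist, and they identify exactly where such measures may be nonzero. No smoothness or linearity is imposed on the measures. They also show that Miles's two nulls, which coincide for one binary mediator, can give opposite answers under long follow-up.

Several ingredients are borrowed. Linear programming over counterfactual distributions goes back to \citet{balke1997}, and the capacity inequalities below extend the Fr\'echet inequalities of \citet{robins2010}. I also use maximal couplings \citep{thorisson2000}, the method of types \citep{cover2006}, and the max-flow min-cut theorem \citep{ford1956}, which \citet{shu2026} apply to probabilities of causation.

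Section~\ref{sec:prelims} sets out the model, and Section~\ref{sec:fractions} reduces Miles's question to the calculation of four quantities. Sections~\ref{sec:sharp} and~\ref{sec:sharper} calculate them. Section~\ref{sec:long} treats long follow-up, and Section~\ref{sec:npsem} considers what cross-world independence adds. An example and a discussion follow. Proofs of the theorems are in the supporting materials at the end.

\section{Preliminaries}
\label{sec:prelims}

\subsection{Notation and estimands}

The data consist of baseline covariates $\mathbf C$, a first exposure, and then variables $V_1,\dots,V_n$ in temporal order, among which further exposures may be interspersed. A set $\mathcal I\subset\{1,\dots,n\}$ of $T\ge1$ positions marks the mediators, $\bM=(V_i)_{i\in\mathcal I}$. The outcome $Y=o(V_1,\dots,V_n)$ is a known function of the variables that are not mediators. It is real-valued whenever signs are discussed. The standard example is the sequence $L_1,M_1,\dots,L_T,M_T,Y$, with an exposure before each confounder $L_t$. I call the outcome \emph{terminal} if $Y=V_n$.

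Two static exposure regimes $a$ and $a^*$ are compared. I write $z$ for either one and $z'$ for the other.

\begin{assumption}
\label{assn:finite}
Each variable takes finitely many values, and each $V_j$ takes at least two. The observed distribution $P$ gives every cell positive probability. The regimes differ at the first exposure.
\end{assumption}

A \emph{path} is a value $w=(w_1,\dots,w_n)$ of $(V_1,\dots,V_n)$, and $\bm(w)$ is its vector of mediator coordinates. Write $w_{<k}=(w_1,\dots,w_{k-1})$. A \emph{node} is a prefix $h$ of length less than $n$, including the empty prefix $\varnothing$. It is a \emph{mediator node} if the next position is in $\mathcal I$. Appending a value $v$ to $h$ gives $hv$.

Let $\bM(z)$ be the counterfactual mediator trajectory under $z$, and let $Y(z,\bm)$ be the outcome when the mediators are also set to $\bm$. The two individual-level indirect effects are
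\[
\Delta_z=Y\{z,\bM(a)\}-Y\{z,\bM(a^*)\},\qquad z\in\{a,a^*\}.
\]
Let $W_z$ be the path followed under $z$. Let $X_z$ be the path followed under $z$ when the mediators are set to $\bM(z')=\bm(W_{z'})$. Then $\Delta_a=o(W_a)-o(X_a)$ and $\Delta_{a^*}=o(X_{a^*})-o(W_{a^*})$.

\subsection{Causal modeling assumptions}

The one-step counterfactual of a variable is its value when all earlier variables are set by intervention. All other counterfactuals are obtained from these by recursive substitution.

\begin{assumption}[Single-world model]
\label{assn:ff}
For each fixed value of the whole data vector, the one-step counterfactuals indexed by that value are mutually independent.
\end{assumption}

This is the finest fully randomized causally interpretable structured tree graph (FFRCISTG) of \citet{robins1986} for the complete directed acyclic graph. It rules out unmeasured confounding. It lets every variable affect every later one, and it imposes no cross-world independence. The nonparametric structural equation model with independent errors (NPSEM-IE) is the submodel in which the entire collections of one-step counterfactuals belonging to different variables are independent. Assumptions~\ref{assn:finite} and~\ref{assn:ff} are in force throughout. A counterfactual distribution is \emph{compatible} with $P$ if it satisfies Assumption~\ref{assn:ff} and generates $P$.

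Fix a stratum of $\mathbf C$. Let $p_z(v\mid h)$ be the observed probability that the variable following $h$ equals $v$, given $h$ and given that earlier exposures followed $z$. Put
\[
P_z(h)=\prod_{k\le |h|}p_z(h_k\mid h_{<k}),\qquad Q_z(\bm)=\sum_{w:\,\bm(w)=\bm}P_z(w).
\]
These are the g-formulas for $W_z$ and $\bM(z)$. Let $d$ be the total variation distance between $Q_a$ and $Q_{a^*}$.

Let $V_z(h)$ be the one-step counterfactual at node $h$ under $z$. Call the family $\{V_z(h)\}$ \emph{admissible} if, along every path, its members are independent with distributions $p_z(\cdot\mid h)$. A compatible distribution gives an admissible family for each regime. Conversely, any coupling of two admissible families extends to a compatible distribution. Indeed, the families share no variable because the regimes differ at the first exposure, and all remaining one-step counterfactuals can be drawn independently from their observed conditional distributions. These choices can be made separately in each stratum. I therefore suppress $\mathbf C$. The fractions defined next are averages of their stratum-specific values.

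\section{Least mediated fractions}
\label{sec:fractions}

The following are the definitions of \citet{miles2023}, applied to the mediator trajectory. The \emph{sharp null} is that $\Delta_a=\Delta_{a^*}=0$ almost surely. Call an individual \emph{inert} under $z$ if $Y(z,\bm)$ does not depend on $\bm$. The \emph{sharper null} is that almost every individual either has $\bM(a)=\bM(a^*)$ or is inert under both regimes. An identified measure is a real function $\psi(P)$. It satisfies the sharp or sharper null criterion if it is zero under the corresponding null. It satisfies the \emph{monotonicity criterion} if it is nonnegative when both $\Delta_z$ are almost surely nonnegative, and nonpositive when both are almost surely nonpositive.

\begin{definition}[Least mediated fractions]
With minima taken over the distributions compatible with $P$, let
\begin{align*}
\pi_0&=\min\Pr(\Delta_a\ne0\text{ or }\Delta_{a^*}\ne0),\\
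\pi_+&=\min\Pr(\Delta_a>0\text{ or }\Delta_{a^*}>0),\\
\pi_-&=\min\Pr(\Delta_a<0\text{ or }\Delta_{a^*}<0),\\
\pi^\sharp&=\min\Pr\{\bM(a)\ne\bM(a^*),\text{ and not inert under at least one regime}\}.
\end{align*}
\end{definition}

The minima are attained, since the compatible distributions form a polytope. Each fraction is therefore zero exactly when the corresponding hypothesis is compatible with $P$. This gives the following reduction at once.

\begin{proposition}
\label{prop:reduction}
An identified measure $\psi$ satisfies
\begin{enumerate}
\item[(a)] the sharp null criterion if and only if $\psi=0$ wherever $\pi_0=0$;
\item[(b)] the sharper null criterion if and only if $\psi=0$ wherever $\pi^\sharp=0$;
\item[(c)] the monotonicity criterion if and only if $\psi\le0$ wherever $\pi_+=0$ and $\psi\ge0$ wherever $\pi_-=0$.
\end{enumerate}
Since $\pi_\pm\le\pi_0\le\pi^\sharp$, the measure $\Psi=\pi_+-\pi_-$ satisfies all three criteria.
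\end{proposition}

The substance of Miles's question is thus to find these four functions. Their definitions involve the joint distribution of all one-step counterfactuals, whose number of cells is exponential in the number of paths.

\section{The sharp null and monotonicity}
\label{sec:sharp}

Call a quadruple of paths $(w_a,x_a,w_{a^*},x_{a^*})$ \emph{coherent} if two conditions hold for each $z$. First, $\bm(x_z)=\bm(w_{z'})$. Second, $x_z$ agrees with $w_z$ before the first mediator position at which $w_a$ and $w_{a^*}$ differ, and everywhere if there is no such position. The counterfactual quadruple is always coherent.

Take a mediator position $i$, a prefix $h$ with $i\le|h|\le n$, and a value $m\ne h_i$ of $V_i$. Let $B_z(i,m,h)$ be the set of coherent quadruples in which $x_z$ begins with $h$ and $w_z$ begins with $h_{<i}m$. Define its \emph{capacity} to be
\[
\kappa_z(i,m,h)=P_z(h_{<i}m)\prod_{i<k\le|h|,\ k\notin\mathcal I}p_z(h_k\mid h_{<k}).
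\]
This is the probability, under a fixed intervention that sets the mediators according to $h$, of following $h$ and first having a natural mediator value overridden at position $i$, where that value was $m$.

\begin{theorem}
\label{thm:joint}
A probability distribution $\nu$ on coherent quadruples is the distribution of $(W_a,X_a,W_{a^*},X_{a^*})$ under some distribution compatible with $P$ if and only if its $w_z$-marginal is $P_z$ for both $z$ and
\begin{equation}
\label{eq:capacity}
\nu\{B_z(i,m,h)\}\le\kappa_z(i,m,h)\qquad\text{for all }z,i,m,h.
\end{equation}
\end{theorem}

Necessity is elementary. The content of the theorem is that the many independencies in Assumption~\ref{assn:ff} impose nothing further on the four trajectories. Moreover, any partial allocation of probability that respects the capacities can be completed, which leads to the next result.

\begin{theorem}
\label{thm:lp}
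For any set $\mathcal S$ of coherent quadruples, the largest probability of $\mathcal S$ compatible with $P$ is
\begin{equation}
\label{eq:lp}
\max\big\{\nu(\mathcal S):\ \nu\ge0\text{ is supported on }\mathcal S,\ \nu(w_z=w)\le P_z(w)\text{ for all }z,w,\text{ and \eqref{eq:capacity} holds}\big\}.
\end{equation}
The values $1-\pi_0$, $1-\pi_+$ and $1-\pi_-$ are obtained by taking $\mathcal S$ to be the set on which both indirect effects are zero, nonpositive and nonnegative, respectively.
\end{theorem}

With $N$ paths, this program has at most $N^4$ variables and polynomially many constraints. By duality, each of the three fractions is a maximum of finitely many affine functions of the g-formula probabilities $P_z$ and $\kappa_z$. In particular, each is continuous in $P$. For a point exposure the dual can be written out.

\begin{corollary}
\label{cor:cut}
Suppose $(V_1,V_2,V_3)=(L,M,Y)$. Then $\pi_0=1-\min_E K(E)$, where $E$ ranges over sets of pairs $(m,m^*)$ of mediator values and
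\begin{align*}
K(E)={}&\sum_{\ell,m,y}P_a(\ell,m)\min\Big\{p_a(y\mid\ell,m),\sum_{m^*:(m,m^*)\in E}p_a(y\mid\ell,m^*)\Big\}\\
&+\sum_{\ell,m^*,y}P_{a^*}(\ell,m^*)\min\Big\{p_{a^*}(y\mid\ell,m^*),\sum_{m:(m,m^*)\notin E}p_{a^*}(y\mid\ell,m)\Big\}.
\end{align*}
The inequalities $K(E)\ge1$ are therefore all of the testable implications of the sharp null.
\end{corollary}

The measure $\Psi$ is nontrivial for any number of time points. To see this, let the last mediator be binary, with probability $0.9$ under $a$ and $0.1$ under $a^*$ at every history. Let a binary terminal outcome copy it with probability $1-\epsilon$. A union bound over the final nodes gives $\pi_+\ge0.8-N\epsilon$. Generating the mediator and the outcome by thresholding one uniform variable each shows that $\pi_-=0$. Hence $\Psi>0$ for small $\epsilon$, and by continuity on an open set of distributions. This answers Miles's question affirmatively. The same measure is valid under the smaller NPSEM-IE.

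\section{The sharper null}
\label{sec:sharper}

Inertness involves the outcomes under all mediator trajectories, so Theorem~\ref{thm:joint} does not cover it. It can be handled by two backward recursions. Fix a regime $z$, an outcome value $y$ and a set $S$ of mediator trajectories. At a complete path, put
\[
\tau_{z,y}(w)=I\{o(w)=y\},\qquad \phi^S_{z,y}(w)=I\{o(w)=y,\ \bm(w)\in S\}.
\]
At a node that is not a mediator node, average each function over the next variable using $p_z(\cdot\mid h)$. At a mediator node, put
\begin{equation}
\label{eq:recursion}
\tau_{z,y}(h)=\min_m\tau_{z,y}(hm),\qquad
\phi^S_{z,y}(h)=\sum_m p_z(m\mid h)\min\{\tau_{z,y}(h),\phi^S_{z,y}(hm)\}.
\end{equation}
Thus $\tau_{z,y}(h)$ is the smallest probability of outcome $y$ that a dynamic intervention on the mediators can achieve from $h$. Let $f_z(S)=\sum_y\phi^S_{z,y}(\varnothing)$.

\begin{theorem}
\label{thm:sharper}
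The largest compatible value of $\Pr\{\bM(z)\in S,\text{ inert under }z\}$ is $f_z(S)$, and
\begin{equation}
\label{eq:sharper}
\pi^\sharp=\max_{z}\max_S\,\{Q_z(S)-Q_{z'}(S)-f_z(S)\}.
\end{equation}
\end{theorem}

The lower bound has a simple reading. A fraction of at least $Q_z(S)-Q_{z'}(S)$ is moved into $S$ by regime $z$, and a fraction of at most $f_z(S)$ can be both in $S$ and inert. The theorem says that the best argument of this kind cannot be improved.

For the sequence $(L,M,Y)$, let $\delta_z(\ell)=1-\sum_y\min_m p_z(y\mid\ell,m)$. Then $f_z(S)=\sum_{m\in S}\sum_\ell P_z(\ell,m)\{1-\delta_z(\ell)\}$, and \eqref{eq:sharper} becomes
\begin{equation}
\label{eq:point}
\pi^\sharp=\max_z\sum_m\Big\{\sum_\ell P_z(\ell,m)\,\delta_z(\ell)-Q_{z'}(m)\Big\}_+ .
\end{equation}
The same formula holds if $L$ stands for several earlier variables. For binary $M$ it also gives $\pi_0$, since the two notions of mediation then coincide. If in addition $Y$ is binary and $L$ is absent, mediation is provable exactly when, for some $z$ and $m$, the ratio $Q_z(m)/Q_{z'}(m)$ times the absolute risk difference for the effect of $M$ under $z$ exceeds one. This last condition can also be read off the bounds of \citet{robins2010}.

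In general, however, bounds on average effects miss information. Let $L$ be a fair coin under both regimes. Let $M$ be independent of $L$, with probability $0.9$ under $a$ and $0.1$ under $a^*$. Let $Y=L+M\pmod 2$ with probability $0.9$. There is a compatible NPSEM-IE in which all four nested counterfactual outcomes are fair coins. No valid bound on a contrast of their marginal distributions can then exclude the null, and the randomized interventional indirect effect is zero. Yet \eqref{eq:point} shows that at least $62\%$ of individuals have an indirect effect.

\section{Mediation under long follow-up}
\label{sec:long}

Put $\tau=\min_z\sum_y\tau_{z,y}(\varnothing)$. For a binary outcome, $1-\sum_y\tau_{z,y}(\varnothing)$ is the difference between the highest and lowest risks attainable under $z$ by dynamic interventions on the mediators. Thus $1-\tau$ is the larger of these two differences.

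\begin{theorem}
\label{thm:separation}
\begin{enumerate}
\item[(a)] Suppose the outcome is terminal. Suppose that, under both regimes and at every history, each outcome value has conditional probability at least $\epsilon$ and each mediator value has conditional probability at most $\theta$. If $\theta^T\le\epsilon$, then $\pi_0=0$. Every identified measure that satisfies the sharp null criterion or the monotonicity criterion is then zero.
\item[(b)] For any outcome, $d-\tau\le\pi^\sharp\le1-\tau$. Suppose the mediators are binary and $p_a(1\mid h)-p_{a^*}(1\mid h')\ge\eta>0$ for all mediator nodes $h,h'$ of equal length. Then
\[
0\le(1-\tau)-\pi^\sharp\le2\exp(-\eta^2T/2).
\]
\end{enumerate}
\end{theorem}

Part (a) is an impossibility result for every identified measure, however irregular. Each additional noisy mediator multiplies the number of trajectories that $\bM(a^*)$ could take. Once every trajectory is rare enough, the outcome at the one actually taken can be made to equal $Y(a)$ without disturbing any single-world distribution. Part (b) runs in the other direction. A persistent effect of the exposure eventually changes nearly everyone's mediator trajectory. Any sustained effect of the mediators on the outcome then refutes the sharper null.

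Part (a) uses the fact that only one outcome has to be matched. When outcomes accumulate along with the mediators, there is a threshold. Consider $T$ periods with variables $(L_t,M_t,Y_t)$ and mediators $M_1,\dots,M_T$. Suppose that under $P_z$ the periods are independent with a common positive distribution $R_z$ that does not depend on $T$. This restricts the observed distribution only, so individual effects may still carry over between periods. Define
\[
g_z(y\mid m)=\sum_\ell R_z(\ell)R_z(y\mid\ell,m),\qquad
J_z(\lambda)=\sum_{m,y}\lambda(m,y)\log\frac{\lambda(m,y)}{g_z(y\mid m)},
\]
where $\lambda$ is a distribution of a mediator and outcome pair. Let
\begin{equation}
\label{eq:Lambda}
\Lambda=\min_\mu\max\{J_a(\mu_{M^*Y}),\,J_{a^*}(\mu_{MY^*})\}.
\end{equation}
Here $\mu$ ranges over distributions of $(M,Y,M^*,Y^*)$ whose $(M,Y)$- and $(M^*,Y^*)$-marginals are those of $R_a$ and $R_{a^*}$, and subscripts denote marginals. This is a finite-dimensional convex program.

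\begin{theorem}
\label{thm:threshold}
In this setting, let the outcome be the vector $(Y_{b+1},\dots,Y_T)$ recorded after a run-in of $b$ periods, where $b\to\infty$ and $b/T\to0$. If $\Lambda>0$, then $\pi_0\to1$. If $\Lambda<0$, then $\pi_0\to0$.
\end{theorem}

The threshold gives randomized interventions a role in detecting true mediation. Let $G$ be a random draw from the one-period mediator distribution under $a^*$, and let $H(G)$ be its entropy. Then $J_a(\mu_{M^*Y})+H(G)$ is the Kullback--Leibler divergence of $\mu_{M^*Y}$ from the distribution of $\{G,Y_t(a,G)\}$. Divergence cannot increase under marginalization, so
\[
\Lambda\ge\mathrm{KL}\{Y_t(a)\,\|\,Y_t(a,G)\}-H(G),
\]
where the divergence is between the distributions of the two variables. If the randomized intervention moves the outcome distribution by more than the entropy of the mediator, then in the limit almost everyone is provably mediated.

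\section{The role of cross-world independencies}
\label{sec:npsem}

One may ask whether Theorem~\ref{thm:separation}(a) reflects exposure-induced confounding or the lack of cross-world assumptions. The first part of the next result shows that it is the latter. The second shows that, unless $\mathrm P=\mathrm{NP}$, Theorem~\ref{thm:lp} has no polynomial-time counterpart under the NPSEM-IE.

\begin{theorem}
\label{thm:npsem}
Suppose the outcome is terminal and the NPSEM-IE holds.
\begin{enumerate}
\item[(a)] Let $\delta$ be the smallest total variation distance between $p_a(\cdot\mid h)$ and $p_a(\cdot\mid h')$, over nodes of length $n-1$ with different mediator coordinates. Then $\Pr(\Delta_a\ne0)\ge d\delta$. In particular, Lebesgue-almost every $P$ refutes the sharp null.
\item[(b)] Given a positive rational probability table for $(A,L_1,L_2,M,Y)$, with $A$ and $Y$ binary, it is NP-hard to decide whether some NPSEM-IE satisfying the sharp null generates it.
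\end{enumerate}
\end{theorem}

\section{Interpretation in a hypothetical adherence study}
\label{sec:example}

Suppose adherence is recorded at $T$ visits. At each visit it has probability $0.7$ under regimen $a$ and $0.3$ under regimen $a^*$, whatever the history. Under either regimen, final viral suppression has probability $0.8$ after adherence at the last visit and $0.2$ otherwise. The randomized interventional indirect effect is $0.24$ for every $T$.

With one visit, \eqref{eq:point} gives $\pi_0=\pi^\sharp=0.12$. At least $12\%$ of patients have an outcome that is altered by the change in their adherence. With five or more visits, $0.7^T<0.2$, so $\pi_0=0$. It is then possible that the induced change in the adherence trajectory matters for no one. Meanwhile $\pi^\sharp$ tends to $0.6$. In the limit, for at least $60\%$ of patients the regimen changes adherence and some change in adherence would alter the outcome.

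The choice of mediator also matters. If only the last visit is declared the mediator, and the earlier visits are treated as exposure-induced confounders, then $\pi_0=0.12$ for every $T$. The conclusions are consistent, because the single-world model lets the effects of earlier visits cancel that of the last visit within each patient.

Finally, suppose suppression is recorded at every visit and depends in the same way on current adherence. The independent coupling in \eqref{eq:Lambda} gives $\Lambda<-0.29$, so the least mediated fraction in Theorem~\ref{thm:threshold} tends to zero. If the adherence probabilities and the suppression probabilities are both changed to $0.9$ and $0.1$, the divergence bound gives $\Lambda>0.64$, and the fraction tends to one.

\section{Discussion}
\label{sec:discussion}

In the model studied here, nontrivial identified measures satisfying all of Miles's criteria exist, even with time-varying exposures, exposure-induced confounders and no cross-world assumptions. Theorems~\ref{thm:lp} and~\ref{thm:sharper} determine exactly where such measures may be nonzero. These measures count individuals. They do not decompose the total effect, and a value of zero means only that the data cannot establish the corresponding claim.

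The choice between the two definitions of mediation has large consequences. With a terminal outcome and many noisy mediator occasions, refuting the sharp null requires assumptions beyond the single-world model. Refuting the sharper null need not.

The results have limits. The variables are finite-valued, and the observed table grows exponentially with the number of occasions. Individual-level exclusion restrictions would leave the lower bounds valid but might make them conservative. Theorem~\ref{thm:threshold} covers independent periods and leaves the case $\Lambda=0$ open. I have also not developed estimation. A natural starting point is that every feasible solution of the dual of \eqref{eq:lp} gives a valid lower bound that is affine in g-formula probabilities, so it could be selected in one part of a sample and estimated in another.

\appendix
\section*{Supporting materials: proofs}

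The proof of Theorem~\ref{thm:joint} rests on an extension lemma for a single regime, whose subscript I omit. For a node $h$ of length $j-1$, interpret $h_{<j}$ as $h$.

\begin{lemma}
\label{lem:extension}
Let $D$ be a random set of nodes that is closed under taking prefixes, with random values $V(h)$ assigned for $h\in D$. Suppose that, for every node $h$ of length $j-1$ and every $u=(u_1,\dots,u_j)$,
\begin{equation}
\label{eq:partial}
\Pr\{h\in D,\ V(h_{<k})=u_k\text{ for all }k\le j\}\le\prod_{k\le j}p(u_k\mid h_{<k}).
\end{equation}
Then, using additional randomization, values can be assigned outside $D$ so that the whole family is admissible.
\end{lemma}

\begin{proof}
Assign values in order of increasing node length. Fix $h$ of length $j-1$, and suppose inductively that the values at its proper prefixes have the required product distribution. Write $\alpha(u)$ and $\beta(u)$ for the left and right sides of \eqref{eq:partial}. The event that $h\notin D$ and the values at the proper prefixes are $u_{<j}$ has probability
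\[
\sum_v\{\beta(u_{<j},v)-\alpha(u_{<j},v)\}.
\]
Each summand is nonnegative. On this event, set $V(h)=v$ with probability proportional to the summand for $v$. The values at $h$ and its prefixes now equal $u$ with probability $\alpha(u)+\{\beta(u)-\alpha(u)\}=\beta(u)$. Distinct nodes of equal length lie on no common path, so they can be treated separately. This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:joint}]
In a compatible distribution, $W_z$ has distribution $P_z$. On $B_z(i,m,h)$ we have $V_z(h_{<i})=m$. We also have $V_z(h_{<k})=h_k$ for all $k<i$, and for all $k\notin\mathcal I$ with $i<k\le|h|$. These nodes lie on one path, so the probability that all these equalities hold is $\kappa_z(i,m,h)$. This proves necessity.

For sufficiency, draw a quadruple from $\nu$ and fix $z$. Let $D$ consist of the nodes that are prefixes of $W_z$ or $X_z$. At a prefix of $W_z$, let $V_z(h)$ be the next coordinate of $W_z$. At any other node of $D$, let it be the next coordinate of $X_z$ if $h$ is not a mediator node, and an independent draw from $p_z(\cdot\mid h)$ if it is. By coherence, $W_z$ and $X_z$ can separate only at a mediator position. Recursive substitution therefore returns $W_z$, and it returns $X_z$ when the mediators are set to $\bm(W_{z'})$.

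It remains to check \eqref{eq:partial}. If $u_k=h_k$ for all $k<j$, the event in \eqref{eq:partial} is that $W_z$ begins with $u$, and equality holds. Otherwise let $i<j$ be the first position with $u_i\ne h_i$. On the event, $W_z$ begins with $h_{<i}u_i$, so $h$ is a prefix of $X_z$ but not of $W_z$. The event is thus empty unless $i\in\mathcal I$ and $u_k=h_k$ for every $k\notin\mathcal I$ with $i<k<j$.

In that case, put $\bar h=hu_j$ if $j\notin\mathcal I$, and $\bar h=h$ if $j\in\mathcal I$. The event requires the quadruple to lie in $B_z(i,u_i,\bar h)$. It also requires the independent draws at the mediator positions $k\in(i,j]$ to equal $u_k$. By \eqref{eq:capacity}, its probability is at most
\[
\kappa_z(i,u_i,\bar h)\prod_{i<k\le j,\ k\in\mathcal I}p_z(u_k\mid h_{<k})=\prod_{k\le j}p_z(u_k\mid h_{<k}).
\]
Apply Lemma~\ref{lem:extension} to each regime. The result is a coupling of two admissible families that generates the given quadruple.
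\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lp}]
Restricting the distribution of the quadruple to $\mathcal S$ gives a feasible point of \eqref{eq:lp}. Conversely, let $\nu$ be feasible. It suffices to add mass to $\nu$ so as to obtain a distribution satisfying Theorem~\ref{thm:joint}.

The two deficits $P_z(w)-\nu(w_z=w)$ are nonnegative and have equal totals. Take any coupling of them as the added mass for $(w_a,w_{a^*})$. If the mediator coordinates of a pair agree, coherence determines the quadruple. Otherwise let $i$ be the first mediator position of disagreement. Coherence determines $x_z$ up to position $i$ and at all mediator positions.

To choose the remaining coordinates, fix $z$, $i$ and the $i$th coordinate $m$ of $w_z$. Define the spare capacity
\[
r(h)=\kappa_z(i,m,h)-\nu\{B_z(i,m,h)\}\ge0.
\]
At a position outside $\mathcal I$, divide the added mass at $h$ among the prefixes $hv$ in proportion to $r(hv)$. I claim that the added mass in $B_z(i,m,h)$ never exceeds $r(h)$.

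When $|h|=i$, that mass is at most the total deficit of the paths beginning with $h_{<i}m$, which is at most $r(h)$. At a later mediator position, the capacity is unchanged and the set $B_z$ shrinks, so $r(hv)\ge r(h)$. At any other position, $\sum_v r(hv)=r(h)$, so proportional division preserves the claim. If $r(h)=0$, there is no mass to divide. The completed measure thus has marginals $P_z$ and satisfies \eqref{eq:capacity}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cut}]
A coherent quadruple with both effects zero is determined by $w_a=(\ell,m,y)$ and $w_{a^*}=(\ell^*,m^*,y^*)$. Represent it by the route
\[
\text{source}\to(\ell,m,y)\to(m,m^*)\to(\ell^*,m^*,y^*)\to\text{sink}
\]
in a layered network. Give the four edges the capacities
\[
P_a(\ell,m,y),\quad P_a(\ell,m)p_a(y\mid\ell,m^*),\quad P_{a^*}(\ell^*,m^*)p_{a^*}(y^*\mid\ell^*,m),\quad P_{a^*}(\ell^*,m^*,y^*).
\]
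These are the constraints of \eqref{eq:lp}. The constraints \eqref{eq:capacity} with $|h|=2$, and the inner edge constraints with $m=m^*$, follow from the marginal constraints. Hence $1-\pi_0$ is the maximum flow, which equals the minimum cut. Let $E$ be the set of middle vertices on the sink side of a cut. Placing each other vertex on its cheaper side gives the cut capacity $K(E)$.
\end{proof}

The next lemma again concerns one regime. Call a function $\rho$ on paths \emph{feasible} if $0\le\rho(w)\le P_z(w)$ for all $w$ and, for every mediator node $h$ and all $m,y$,
\begin{equation}
\label{eq:rho}
\rho\{w:\ w\text{ begins with }hm,\ o(w)=y\}\le P_z(hm)\,\tau_{z,y}(h).
\end{equation}

\begin{lemma}
\label{lem:inert}
For every admissible family, $\rho(w)=\Pr(W_z=w,\text{ inert under }z)$ is feasible. Conversely, for every feasible $\rho$ there are an admissible family and an event $E_z$ that implies inertness and satisfies $\Pr(W_z=w,E_z)=\rho(w)$.
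\end{lemma}

\begin{proof}
Omit $z$. Fix $h$, $m$ and $y$. Starting at $h$, choose a value that minimizes $\tau_y$ at each mediator node, and follow the one-step counterfactuals at the other nodes. If $W$ begins with $hm$ and the individual is inert with outcome $y$, the resulting path has outcome $y$. Summing over the possible resulting paths, and using independence along each, shows that
\[
\Pr(W\text{ begins with }hm,\text{ the resulting path has outcome }y)=P(hm)\tau_y(h).
\]
This proves \eqref{eq:rho}. The bound $\rho\le P$ is clear.

For the converse, consider admissible families on the subtree rooted at a prefix $h$. A \emph{marker} for such a family is a random variable that is either blank or an outcome value. When it equals $y$, every continuation from $h$ that uses arbitrary mediator values, and the one-step counterfactuals elsewhere, must have outcome $y$. The probability of any marker value can be reduced by blanking it at random. Families whose markers have the same distribution can be coupled so that the markers agree, by drawing them independently given a common marker.

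\emph{Step 1.} There is a family on the subtree at $h$ whose marker equals each $y$ with probability $\tau_y(h)$. Argue by backward induction. At a complete path $w$, use the marker $o(w)$. At a node that is not a mediator node, draw $V(h)$ independently of the subtrees, and use the marker of the subtree that it selects. At a mediator node, reduce the marker probabilities of every subtree to $\tau_y(h)$ and couple the subtrees so that their markers agree. Use the common marker, and draw $V(h)$ independently.

\emph{Step 2.} There is a family on the subtree at $h$, with a marker, such that for each path $w$ through $h$,
\[
\Pr(\text{the natural continuation from }h\text{ is }w,\text{ the marker is not blank})=\rho(w)/P(h).
\]
At a complete path, keep the marker $o(w)$ with probability $\rho(w)/P(w)$. At a node that is not a mediator node, combine the subtrees as in Step 1.

At a mediator node, first draw $V(h)$. Given $V(h)=m$, use the inductively constructed family on the subtree at $hm$. Its marker equals $y$ with probability
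\[
r_y=\rho\{w:\ w\text{ begins with }hm,\ o(w)=y\}/P(hm).
\]
By \eqref{eq:rho}, $r_y\le\tau_y(h)\le\tau_y(hm')$ for every $m'$. On each other subtree $hm'$, use the family of Step 1 with its marker probabilities reduced to $r_y$. Couple all the subtrees so that their markers agree, and use the common marker. Each subtree is admissible conditionally on $V(h)$, so the combined family is admissible. The required probability is $p(m\mid h)\rho(w)/P(hm)=\rho(w)/P(h)$.

Taking $h=\varnothing$, let $E_z$ be the event that the marker is not blank.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharper}]
Fix $z$. Form one copy of the tree of prefixes for each outcome value $y$, and join a source to all the roots. In copy $y$, give the edge from a mediator node $h$ to $hm$ the capacity $P_z(hm)\tau_{z,y}(h)$. Join each complete path $w$ to a common vertex $\bm(w)$ by an edge of capacity $P_z(w)I\{o(w)=y\}$. The other edges have infinite capacity. Flows to the vertices $\bm$ correspond exactly to feasible functions $\rho$.

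By backward induction using \eqref{eq:recursion}, the largest flow from $h$ in copy $y$ to the vertices in $S$ is $P_z(h)\phi^S_{z,y}(h)$. The largest flow from the source to $S$ is therefore $f_z(S)$. With Lemma~\ref{lem:inert}, this proves the first assertion. It follows that every compatible distribution satisfies
\[
\Pr\{\bM(z)\in S,\ \bM(z')\notin S,\text{ not inert under }z\}\ge Q_z(S)-Q_{z'}(S)-f_z(S).
\]
So $\pi^\sharp$ is at least the right side of \eqref{eq:sharper}.

For the reverse inequality, let $e_z=(Q_z-Q_{z'})_+$, which has total mass $d$. Join each vertex $\bm$ to a sink by an edge of capacity $e_z(\bm)$, and let $F_z$ be the maximum flow. A cut that leaves the sink edges of $S$ intact must separate the source from $S$, and the least cost of doing so is $f_z(S)$. Thus $F_z=\min_S\{d-e_z(S)+f_z(S)\}$. Since $f_z$ increases with $S$, both maxima below can be restricted to subsets of $\{Q_z>Q_{z'}\}$, and
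\begin{equation}
\label{eq:gap}
d-F_z=\max_S\{e_z(S)-f_z(S)\}=\max_S\{Q_z(S)-Q_{z'}(S)-f_z(S)\}.
\end{equation}

Scale the two maximum flows to the common value $s=\min(F_a,F_{a^*})$. Lemma~\ref{lem:inert} gives admissible families and events $E_z$ of probability $s$, each implying inertness, with $\Pr\{E_z,\bM(z)=\bm\}\le e_z(\bm)$. Outside $E_z$, the value $\bM(z)=\bm$ retains probability at least $\min\{Q_a(\bm),Q_{a^*}(\bm)\}$. We can therefore couple the families so that $E_a=E_{a^*}$, and so that $\bM(a)=\bM(a^*)$ on a disjoint event of probability $1-d$. This gives $\pi^\sharp\le d-s$. By \eqref{eq:gap}, $d-s$ is the right side of \eqref{eq:sharper}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:separation}]
(a) Bounding each mediator factor in the g-formula gives $Q_z(\bm)\le\theta^T\le\epsilon$. Draw $W_a$ and $W_{a^*}$ independently from $P_a$ and $P_{a^*}$. Fill in the coordinates of $X_z$ required by coherence. Draw its remaining coordinates successively from $p_z$, except for the last, which is copied from $W_z$. Both indirect effects are then zero.

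For $|h|<n$, membership in $B_z(i,m,h)$ requires $W_z$ to begin with $h_{<i}m$ and the later draws to agree with $h$. Its probability is therefore at most $\kappa_z(i,m,h)$. For $|h|=n$, it also requires the independent event $\bm(W_{z'})=\bm(h)$. Its probability is then at most
\[
Q_{z'}\{\bm(h)\}\,\kappa_z(i,m,h_{<n})\le p_z(h_n\mid h_{<n})\,\kappa_z(i,m,h_{<n})=\kappa_z(i,m,h).
\]
Theorem~\ref{thm:joint} gives $\pi_0=0$, and Proposition~\ref{prop:reduction} gives the rest.

(b) Backward induction shows that $\phi^S_{z,y}\le\tau_{z,y}$. Taking $S=\{Q_z>Q_{z'}\}$ in \eqref{eq:sharper}, for the regime that attains $\tau$, gives $\pi^\sharp\ge d-\tau$. By Step 1 in the proof of Lemma~\ref{lem:inert}, each regime admits a family that is inert with probability at least $\tau$. Coupling these events gives $\pi^\sharp\le1-\tau$.

Under the last hypothesis, there are constants $c_t$ such that the $t$th mediator has conditional probability at least $c_t+\eta/2$ under $a$ and at most $c_t-\eta/2$ under $a^*$. The sum of the mediators is then stochastically bounded, below under $a$ and above under $a^*$, by sums of independent Bernoulli variables with these means. Let $S$ be the event that the sum exceeds $\sum_t c_t$. The inequality of \citet{hoeffding1963} bounds each of $1-Q_a(S)$ and $Q_{a^*}(S)$ by $\exp(-\eta^2T/2)$. Hence $d\ge1-2\exp(-\eta^2T/2)$.
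\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Let $k_M$ and $k_Y$ be the numbers of values of $M_t$ and $Y_t$, and put $s=T-b$.

\emph{The case $\Lambda>0$.} Take any compatible distribution. For fixed $\bm$, the variables $Y_t(z,\bm)$ are independent with distributions $g_z(\cdot\mid m_t)$. A sequence of $s$ pairs has one of at most $(s+1)^{k_Mk_Y}$ empirical distributions, and at most $\exp\{sH(\lambda)\}$ sequences have empirical distribution $\lambda$ \citep[Chapter 11]{cover2006}. Take a union bound over these sequences and over the $k_M^b$ mediator values in the run-in. The probability that, for some $\bm$, the pairs $\{m_t,Y_t(z,\bm)\}_{t>b}$ have an empirical distribution $\lambda$ with $J_z(\lambda)>\Lambda/2$ is at most
\[
k_M^b\,(s+1)^{k_Mk_Y}\exp(-s\Lambda/2)\longrightarrow0.
\]
The bound covers all $\bm$ at once, so it covers the random choice $\bm=\bM(z')$.

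Let $\hat\mu$ be the empirical distribution of $\{M_t(a),Y_t(a),M_t(a^*),Y_t(a^*)\}_{t>b}$. If both indirect effects vanish, then $Y_t\{z,\bM(z')\}=Y_t(z)$ for $t>b$. Outside the two exceptional events above, it follows that
\[
\max\{J_a(\hat\mu_{M^*Y}),J_{a^*}(\hat\mu_{MY^*})\}\le\Lambda/2.
\]
By compactness and continuity, this inequality is impossible when the $(M,Y)$- and $(M^*,Y^*)$-marginals of $\hat\mu$ are close enough to those of $R_a$ and $R_{a^*}$. The law of large numbers makes them that close with probability tending to one. None of these bounds depends on the compatible distribution chosen, so $\pi_0\to1$.

\emph{The case $\Lambda<0$.} Let $\mu$ attain \eqref{eq:Lambda}, and put $\theta=\max_{z,m}R_z(m)<1$. In the run-in, generate $W_a$ and $W_{a^*}$ independently. Fill in $X_z$ as coherence requires, and draw its other coordinates from $p_z$.

In each later period, independently of everything earlier, draw $(M,Y,M^*,Y^*)$ from $\mu$. Extend $W_a$ by $(L,M,Y)$, with $L$ drawn from $R_a(\cdot\mid M,Y)$. Extend $X_a$ by $(\tilde L,M^*,Y)$, where $\tilde L=\ell$ with probability
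\[
R_a(\ell)R_a(Y\mid\ell,M^*)/g_a(Y\mid M^*).
\]
Extend $W_{a^*}$ and $X_{a^*}$ symmetrically. Then $W_z$ has distribution $P_z$, and $o(X_z)=o(W_z)$.

Discard the realizations whose mediators agree throughout the run-in. They have probability at most $\theta^b$. The remaining quadruples are coherent, and they meet $B_a(i,m,h)$ only if $i$ lies in the run-in. If $h$ also ends in the run-in, \eqref{eq:capacity} holds as in the preceding proof. Otherwise the ratio of the mass of $B_a(i,m,h)$ to its capacity is at most
\begin{equation}
\label{eq:ratio}
\frac{\theta^b}{\min_\ell R_a(\ell)}\prod_t\frac{\mu_{M^*Y}(m_t,y_t)}{g_a(y_t\mid m_t)},
\end{equation}
where the product is over the complete periods $(\ell_t,m_t,y_t)$ of $h$ after the run-in. The factor $\theta^b$ bounds the probability that $W_{a^*}$ has the run-in mediators of $h$. The denominator $\min_\ell R_a(\ell)$ allows for a final incomplete period.

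Along $X_a$, the logarithm of the product is a random walk with mean increment $J_a(\mu_{M^*Y})<0$. Its supremum over an infinite horizon is almost surely finite. Since $b\to\infty$, the probability that \eqref{eq:ratio} exceeds one at some prefix of $X_a$ extending beyond the run-in tends to zero. Discard these realizations, and do the same for $a^*$.

Every set $B_z(i,m,h)$ now either has no mass or satisfies \eqref{eq:capacity}. What remains is feasible for \eqref{eq:lp}, has both indirect effects equal to zero, and has mass tending to one. Theorem~\ref{thm:lp} gives $\pi_0\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:npsem}]
(a) The event $\bM(a)\ne\bM(a^*)$ has probability at least $d$. On it, the final nodes of $W_a$ and $X_a$ have different mediator coordinates. Under the NPSEM-IE, this pair of nodes is independent of the collection of one-step counterfactual outcomes. Given the pair, the two outcomes therefore differ with probability at least $\delta$. Finally, $d\delta=0$ only on a finite union of proper algebraic subsets of the simplex.

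(b) I reduce from graph 3-colorability, which is NP-complete \citep{garey1976}. Take a graph with $k$ vertices and $r$ edges. We may assume that $0<\deg(x)<r$ for every vertex $x$. Fix a vertex $x_0$, an edge $e_0$, and for each vertex $x$ an edge $e_x$ containing it. Let $A$ be a fair coin.

The values of $L_1$ are the vertices. Under $a$ it is uniform. Under $a^*$ it equals $x_0$ with probability $1-1/(2k)$ and is otherwise uniform on the other vertices. The values of $L_2$ are the edges. Under $a^*$ it is uniform. Under $a$, given $L_1=x$, it equals $e_0$ with probability $\deg(x)/r$ and is otherwise uniform on the other edges.

A value of $M$ is an edge together with an assignment of distinct colors in $\{1,2,3\}$ to its endpoints. Put $\epsilon=1/(2r)$. Let $q_e$ be the mixture giving weight $1-\epsilon$ to the uniform distribution on the six values with edge $e$, and weight $\epsilon$ to the uniform distribution on all $6r$ values. Let $M$ have distribution $q_{L_2}$ under $a^*$, and distribution $q_{e_x}$ under $a$ given $L_1=x$.

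Let $c_x(m)$ be the color that $m$ assigns to $x$, or $0$ if it assigns none. Let $Y=1$ with probability $\{1+c_x(m)\}/5$ given $(a,x,e_0,m)$, and with probability $1/2$ at all other histories. This table is positive and rational, and has polynomial size.

Suppose an NPSEM-IE generating the table satisfies the sharp null. Write $M_e=M(a^*,x_0,e)$ and $U_x=M(a,x,e_0)$. For each $x$, the event $\{L_1(a)=x,\,L_1(a^*)=x_0\}$ has probability at least $1/(2k)$. Call $e$ a partner of $x$ if $\{L_2(a,x)=e_0,\,L_2(a^*,x_0)=e\}$ has positive probability. Outcomes with different distributions cannot be almost surely equal. Independence of the errors therefore gives
\begin{equation}
\label{eq:colors}
c_x(M_e)=c_x(U_x)\quad\text{almost surely, for every partner $e$ of $x$}.
\end{equation}

Under $q_e$, the probability that $c_x\ne0$ is $(1-\epsilon)I(x\in e)+\epsilon\deg(x)/r$. Since $U_x$ has distribution $q_{e_x}$, every partner of $x$ must contain $x$. The event $L_2(a,x)=e_0$ has probability $\deg(x)/r$, and each partner accounts for at most $1/r$ of it. So every edge containing $x$ is a partner. With probability at least $1-r\epsilon=1/2$, every $M_e$ has edge $e$. On that event, \eqref{eq:colors} shows that $x\mapsto c_x(U_x)$ is a proper 3-coloring.

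Conversely, suppose a proper coloring exists. Use one uniform edge as $L_2(a^*,x)$ for all $x$. Set $L_2(a,x)=e_0$ if that edge contains $x$, and otherwise draw it uniformly from the edges other than $e_0$. With an independent error, define variables $M_e$ as follows. With probability $\epsilon$, they all equal one uniformly drawn mediator value. Otherwise, permute the three colors uniformly and let $M_e$ be the resulting coloring of $e$. Each $M_e$ has distribution $q_e$, and $c_x(M_e)$ is the same for all edges $e$ containing $x$.

Put $M(a^*,x,e)=M_e$ and $M(a,x,e)=M_{e_x}$. Generate $L_1$ from an independent error, and generate all the outcomes by thresholding one further independent uniform variable. This NPSEM-IE generates the table. The mediator can affect the outcome only under $a$ when $L_2(a)=e_0$, and then only through $c_x$ with $x=L_1(a)$. In that case $L_2(a^*)$ contains $x$, so $c_x\{M(a)\}=c_x\{M(a^*)\}$. The sharp null holds.
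\end{proof}

\end{document}
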